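# Sufficient Variable Screening under Unknown Correlation: The Sharp Threshold for Gaussian Predictors and Log-Concave Quantile Slices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sufficient variable screening seeks the predictors that affect the response given all the others. We determine how important a predictor must be in order to be found without false discoveries when the correlation among predictors is unknown. The $p\ge n$ predictors are centered Gaussian, with bounded variances and smallest eigenvalue bounded below. Neither the covariance matrix nor its inverse need be sparse. The conditional distribution function of the response is log-concave in the predictors and involves at most $s\le cn/\log p$ of them. Importance is measured by the $L^1$ change in this function when a predictor is removed. For $C\log^2n\le s\le p^{1/3}$, the minimax threshold has the exact order
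$$(\log p/n)^{1/4}+(s\log p/n)^{3/4}.$$
Thus unknown correlation changes the rate only beyond $s\asymp(n/\log p)^{2/3}$. The threshold is attained by a quantile screening procedure that includes a subset search. A polynomial-time version attains $(\log p/n)^{1/4}+(s\log p/n)^{1/2}$. Both take $s$ and the eigenvalue bound as inputs.

**Keywords:** high dimensionality; sufficient variable screening; false discovery; unknown correlation; log-concavity; minimax rate

## 1. Introduction

When the number of predictors $p$ far exceeds the sample size $n$, an analysis usually begins by discarding most of them. Fan and Lv (2008) introduced sure independence screening for this purpose [1], and He et al. (2013) developed a quantile-adaptive version [2]. Yin and Hilafu (2015) studied the natural target, the smallest set $\mathcal A$ with $Y\perp\!\!\!\perp X_{\mathcal A^c}\mid X_{\mathcal A}$ [3]. Yuan et al. (2023) proposed to recover this set, with false discovery control, by comparing the distribution of each predictor across quantile slices of the response [4].

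The main obstacle is correlation. Let $X_1,X_2$ be standard normal with correlation $1/2$, and let $e$ be independent normal noise. If $Y=X_1+e$, then $X_2$ is inactive, but its distribution changes across slices. Hence Lemma 1 of [4], which reduces the conditional hypothesis to a marginal one, fails for correlated predictors. If $Y=X_1-X_2/2+e$, then $X_2$ is active but independent of $Y$.

Some structure is unavoidable. Shah and Peters (2020) showed that unrestricted conditional independence admits no valid test with nontrivial power [5]. Comminges and Dalalyan (2012) showed that under smoothness alone the sample size must be exponential in the number $s$ of active predictors [6]. Candès et al. (2018) controlled false discoveries when the law of $X$ is known [7]. Huang and Janson (2020) allowed an unknown Gaussian law when $n>2p$ or when a sparse graph is given [8].

Convexity makes interactions tractable. Xu et al. (2016) proved that additive screening is faithful in convex regression on a cube [9]. Their finite-sample theorem requires independence between active and inactive predictors, $s=o(n^{4/25})$, and a signal condition on additive projections. Cook and Weisberg (1991) proposed using variances within slices [10], and Vempala (2010) used variance reduction to learn convex sets under the standard Gaussian law [11]; see [12] for a corrected quantitative treatment. De et al. conjectured a dimension-free form of this phenomenon ([13], Conjecture 2).

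For linear models, the cost of an unknown covariance is understood. Javanmard and Montanari (2014) constructed approximately decorrelating weights without assuming a sparse precision matrix [14]. Cai and Guo (2017) showed that the resulting error of order $s\log p/n$ cannot be avoided [15].

In this paper we find the corresponding threshold for a nonparametric class, with Gaussian predictors and log-concave quantile slices. The signal condition concerns conditional importance only. No marginal signal or additivity is assumed, and $s$ may be as large as a small multiple of $n/\log p$. The upper bound comes from screening the weights of [14], and their squares, across all quantile slices. Those weights balance only linear functions, but rotational invariance makes them valid for a nonlinear response. The lower bound, valid for $C\log^2n\le s\le p^{1/3}$, combines a hidden sparse confounder with a convex regression function that imitates noise.

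Section 2 defines the screening utility and relates it to conditional importance. Section 3 gives two procedures that control false discovery, and Section 4 studies their optimality. Section 5 concludes. All proofs are in Appendix A.

## 2. Sufficient Screening Utility

### 2.1. A Quantile-Adaptive Location and Scale Utility

Let $(Y_i,X_i)$, $1\le i\le n$, be independent copies of $(Y,X)\in\mathbb R\times\mathbb R^p$. Write $F(y\mid X)=\Pr(Y\le y\mid X)$ and $q=q(y)=\Pr(Y\le y)$. The *conditional importance* of predictor $j$ is
$$\Delta_j=\int\mathbb E\,\big|F(y\mid X)-F(y\mid X_{-j})\big|\,dq(y).\tag{1}$$
This is an $L^1$ version of the measure of Azadkia and Chatterjee (2021) [16]. When $X$ has a positive density, the smallest sufficient set is $\mathcal A=\{j:\Delta_j>0\}$.

We impose the following conditions.

- **(C1)** $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown, $\Sigma_{jj}\le1$ for all $j$, and $\lambda_{\min}(\Sigma)\ge1/\kappa$.
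- **(C2)** For every $y$, the function $x\mapsto F(y\mid x)$ is log-concave.
- **(C3)** $|\mathcal A|\le s$, where $s\ge1$, $p\ge n$ and $s\log p\le c_0n$ for a sufficiently small $c_0=c_0(\kappa)>0$.

Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\kappa$ unless stated otherwise. Put
$$\varepsilon=\sqrt{\log p/n},\qquad\eta=\sqrt{s\log p/n}.$$

**Remark 1.** Condition (C1) places no bound on the largest eigenvalue, so strong common factors are allowed. By Prékopa's theorem that marginals of log-concave functions are log-concave [17], (C2) holds if $Y$ is a quasi-convex function of $(X,e)$ for independent log-concave noise $e$. This includes any increasing transformation of $f(X)+e$ with $f$ convex. Logistic regression with a convex index also satisfies (C2).

Let $\Omega=\Sigma^{-1}$ and $g_y=I(Y\le y)-q$. For $q>0$ define
$$\mu_y=\Omega\,\mathbb E(g_yX),\qquad M_y=\Omega\,\mathbb E(g_yXX^\top)\,\Omega,\qquad Q_y(a)=\frac{2(a^\top\mu_y)^2}{q}-a^\top M_ya.\tag{2}$$
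The utility of predictor $j$ at $y$ is $\upsilon_j(y)=Q_y(e_j)$. It combines the mean shift and the variance reduction of $(\Omega X)_j$ on the slice $\{Y\le y\}$.

### 2.2. Properties of the Utility

We need a dimension-free inequality of the kind considered in [13].

**Lemma 1.** *Let $Z$ be standard Gaussian in any dimension, $v$ a unit vector, and $h$ a log-concave function with $0\le h\le1$ and $q=\mathbb Eh(Z)>0$. Let $1-H$ be the variance of $v^\top Z$ under the law with density $h/q$ relative to that of $Z$. Then $H\ge0$ and, for an absolute constant $C$,*
$$\mathbb E\big|h(Z)-\mathbb E\{h(Z)\mid Z-vv^\top Z\}\big|\le C\big|\mathbb E\{h(Z)v^\top Z\}\big|+C\log(e/q)\sqrt H.$$

**Theorem 1** (Faithfulness of the Utility). *Suppose (C1) and (C2) hold. Then $Q_y$ is positive semidefinite, and $\mu_y$ and $M_y$ vanish outside $\mathcal A$ and $\mathcal A\times\mathcal A$, respectively. For every $j$ and $t\in(0,1)$,*
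$$\Delta_j\le2t^2+C\sup_{y:\,q(y)\ge t}\sqrt{\upsilon_j(y)}.\tag{3}$$

## 3. False Discovery Control Model

The utility involves $\Omega$, which cannot be estimated consistently under (C1)–(C3). We use weights computed within the sample instead.

Let $\mathbf X$ be the design matrix, with columns $\mathbf x_l$. For $u,w\in\mathbb R^n$ write $\langle u,w\rangle=u^\top w/n$ and $\|u\|_n^2=\langle u,u\rangle$, and let $u^2$ be the entrywise square. Given an index set $S$, let $u_j$ minimize $\|u\|_n$ subject to
$$\langle u,\mathbf x_j\rangle=1,\qquad|\langle u,\mathbf x_l\rangle|\le C_1\varepsilon\ \ (l\ne j),\qquad\langle u,\mathbf x_l\rangle=0\ \ (l\in S\setminus\{j\}).\tag{4}$$
Let $\hat q$ be the empirical distribution function of $Y$, and let $\hat g_y$ have entries $I(Y_i\le y)-\hat q(y)$. The screening statistic is
$$T_j=\max_y\left\{\frac{\langle\hat g_y,u_j\rangle^2}{\hat q(y)+\eta}+\big|\langle\hat g_y,u_j^2\rangle\big|\right\},\tag{5}$$
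with $T_j=0$ if (4) is infeasible. All sample quantiles are used, so no grid has to be chosen.

### 3.1. One-Step Control Model

**Algorithm 1** One-step screening.

- **Input:** The sample, $s$ and $\kappa$.
- **Step 1.** Compute $T_1,\dots,T_p$ with $S=\emptyset$.
- **Step 2.** Output $\hat{\mathcal A}=\{j:T_j>C_2(\varepsilon+\eta^2)\}$.

The cost is that of $p$ convex quadratic programs, one sort and $O(np)$ further operations.

**Theorem 2** (Sufficient Screening in Polynomial Time). *Suppose (C1)–(C3) hold. For suitable constants $C_1,C_2,C_3$, with probability at least $1-1/p$, Algorithm 1 satisfies*
$$\Big\{j:\Delta_j\ge C_3\big[(\log p/n)^{1/4}+(s\log p/n)^{1/2}\big]\Big\}\subseteq\hat{\mathcal A}\subseteq\mathcal A.$$

### 3.2. Two-Step Control Model

The term $\eta^2$ is the bias caused by imperfect balance on the active predictors. It can be reduced by balancing exactly on a pilot set that contains the strong part of the signal.

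Let $\mathcal U(S)$ consist of the vectors $u$ that satisfy $\|u\|_n\le1$, lie in the span of at most $2s$ columns, and are orthogonal to $\mathbf x_l$ for all $l\in S$. Define
$$J(S)=\sup_{u\in\mathcal U(S)}\max_y\big\{|\langle\hat g_y,u\rangle|+|\langle\hat g_y,u^2\rangle|\big\}.$$

**Algorithm 2** Two-step screening.

- **Input:** The sample, $s$ and $\kappa$.
- **Step 1.** On the first half of the sample, find $S$ minimizing $J(S)$ over $|S|\le s$.
- **Step 2.** On the second half, compute $T_1,\dots,T_p$ with this $S$.
- **Step 3.** Output $\hat{\mathcal A}=\{j:T_j>C_2(\varepsilon+\eta^3)\}$.

**Theorem 3** (Sufficient Screening with a Pilot Set). *Suppose (C1)–(C3) hold. For suitable constants $C_1,C_2,C_3$, Algorithm 2 satisfies $\Pr(\hat{\mathcal A}\not\subseteq\mathcal A)\le1/p$. With probability at least $1-C/\log^2p$,*
$$\Big\{j:\Delta_j\ge C_3\big[(\log p/n)^{1/4}+(s\log p/n)^{3/4}\big]\Big\}\subseteq\hat{\mathcal A}.$$

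Both theorems allow some active predictors to be arbitrarily weak. If all of them exceed the threshold, then $\hat{\mathcal A}=\mathcal A$ with probability tending to one. The false discovery rate of either algorithm is at most $1/p$.

**Remark 2.** If $\Sigma$ is known, take $u_j=\mathbf X\Omega e_j$, replace $\eta$ by $\varepsilon$ in (5), and threshold at $C\varepsilon$. By Lemma A1, the two inner products estimate $(\mu_y)_j$ and $(M_y)_{jj}$ uniformly to within $O(\varepsilon)$. Theorem 1 with $t=\varepsilon$ then gives the threshold $(\log p/n)^{1/4}$, independently of $s$.

## 4. Optimality Studies

In this section, let $\kappa\ge2$, let $n$ be sufficiently large, and assume
$$p\ge n,\qquad s\log p\le c_0n,\qquad C\log^2n\le s\le p^{1/3}.\tag{6}$$
Let $\mathcal P$ be the class of laws satisfying (C1)–(C3).

### 4.1. A Lower Bound for All Procedures

**Theorem 4** (Minimax Lower Bound). *Suppose (6) holds, and let $\hat{\mathcal A}$ be any procedure with $\Pr(\hat{\mathcal A}\not\subseteq\mathcal A)\le1/4$ throughout $\mathcal P$. Then there are a law in $\mathcal P$ and an index $j$ such that*
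$$\Delta_j\ge c\big[(\log p/n)^{1/4}+(s\log p/n)^{3/4}\big]\qquad\text{and}\qquad\Pr(j\in\hat{\mathcal A})\le1/3.$$

Theorems 3 and 4 give the main result.

**Corollary 1** (Sharp Threshold). *Let $\beta^*$ be the infimum of all $\beta$ for which some procedure satisfies $\{j:\Delta_j\ge\beta\}\subseteq\hat{\mathcal A}\subseteq\mathcal A$ with probability at least $3/4$ throughout $\mathcal P$. Under (6),*
$$\beta^*\asymp\Big(\frac{\log p}{n}\Big)^{1/4}+\Big(\frac{s\log p}{n}\Big)^{3/4}.$$

By Remark 2, the second term is the price of not knowing $\Sigma$. It dominates when $s\gg(n/\log p)^{2/3}$. Within (6), Algorithm 1 is already optimal for $s\lesssim(n/\log p)^{1/2}$.

### 4.2. A Lower Bound for Low-Degree Statistics

For larger $s$, the following result suggests that the rate of Algorithm 1 cannot be improved in polynomial time. It is evidence in the low-degree sense [18], and not a proof of computational hardness.

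**Proposition 1.** *Suppose (6) holds. There are laws $\mathbb Q_0,\mathbb Q_1$ for the sample with the following properties as $n\to\infty$.*

1. *$\mathbb Q_0$ is within total variation $o(1)$ of a mixture of models in $\mathcal P$ with $\Delta_1=0$.*
2. *$\mathbb Q_1$ is within total variation $o(1)$ of a mixture of models in $\mathcal P$ with $\Delta_1\ge c(s\log p/n)^{1/2}$.*
3. *Uniformly over polynomials $\phi\in L^2(\mathbb Q_1)$ in $\mathbf X$ of degree at most $cs^2\log^2p/n$, whose coefficients may depend on the responses,*
$$|\mathbb E_{\mathbb Q_0}\phi-\mathbb E_{\mathbb Q_1}\phi|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q_1}\phi}.$$

## 5. Conclusions

For Gaussian predictors and log-concave slices, quantile screening can recover the sufficient set without false discoveries even when the correlation cannot be estimated. Each predictor must be replaced by a balancing vector, and scale must be screened along with location. In the range (6), the resulting threshold is optimal up to constants.

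The analysis has several limits. It uses Gaussianity through rotational invariance, and the tuning constants have not been optimized. The lower bound concerns the probability of any false discovery, so a procedure that controls only the false discovery rate might do better. These questions, and adaptation to $s$, remain open.

## Appendix A. Main Proof

### Appendix A.1. Proof of Lemma 1

**Proof.** By convolving $h$ with a narrow Gaussian kernel and passing to the limit, we may assume that $h$ is positive with bounded derivatives of all orders, and that $-\log h$ has a bounded Hessian. For a possibly degenerate Gaussian measure $\nu$, define
$$q(\nu)=\int h\,d\nu,\quad N(\nu)=\int\partial_vh\,d\nu,\quad K(\nu)=\int\partial_v^2h\,d\nu,\quad I(\nu)=\int|\partial_vh|\,d\nu,$$
and put $W=N^2/q-K$. By Prékopa's theorem, $t\mapsto\int h(x+tv)\,d\nu$ is log-concave, so $W\ge0$. Since $(\partial_vh)^2\le2h\|\partial_v^2h\|_\infty$, the ratio $N^2/q$ is bounded uniformly in $\nu$.

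For the standard Gaussian $\gamma$, integration by parts gives $N=\mathbb E\{h(Z)v^\top Z\}$ and $W=qH$. By the one-dimensional Gaussian inequality $\mathbb E|f-\mathbb Ef|\le2\mathbb E|f'|$, it suffices to prove
$$I\le|N|+C\log(e/q)\sqrt{W/q}\tag{A1}$$
for $\nu=\gamma$.

*Step 1: (A1) holds when $\nu$ has rank at most two.* Write $\nu$ as the law of $m+Bx$ with $x\sim\gamma_2=\mathcal N(0,I_2)$. The function $V(x,t)=-\log h(m+Bx+tv)$ is convex and nonnegative. In this step, functions are evaluated at $t=0$, gradients are in $x$, and $\mathbb E$ refers to the measure $e^{-V}\gamma_2/q$. With $\psi=\partial_tV$,
$$I=q\,\mathbb E|\psi|,\qquad N=-q\,\mathbb E\psi,\qquad W/q=\mathbb E\partial_t^2V-\operatorname{Var}\psi.$$

Let $L\phi=\Delta\phi-(x+\nabla V)^\top\nabla\phi$. The functions $L\phi$ with $\phi\in C_c^\infty$ are dense among centered $L^2$ functions [19]. Put $\|\phi\|_*^2=\mathbb E|\nabla\phi|^2+\mathbb E\|\nabla^2\phi\|_{HS}^2$. Integration by parts gives $\mathbb E(L\phi)^2=\|\phi\|_*^2+\mathbb E\nabla\phi^\top\nabla^2V\nabla\phi$. Hence, with $\bar\psi=\psi-\mathbb E\psi$,
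$$\frac Wq+\mathbb E(\bar\psi+L\phi)^2=\|\phi\|_*^2+\mathbb E\big\{\partial_t^2V-2\nabla\psi^\top\nabla\phi+\nabla\phi^\top\nabla^2V\nabla\phi\big\}\ge\|\phi\|_*^2,$$
by joint convexity of $V$. Letting $L\phi\to-\bar\psi$, we see that it is enough to show
$$\mathbb E|L\phi|\lesssim(\ell/q)\|\phi\|_*,\qquad\ell=\log(e/q).\tag{A2}$$

Since $\mathbb Ee^{|x|^2/4}\le2/q$, we have $(\mathbb E|x|^4)^{1/2}\lesssim\ell$. This handles the terms $\Delta\phi$ and $x^\top\nabla\phi$.

For the remaining term, note that the convex set $\{e^{-V}\ge q/2\}$ has $\gamma_2$-measure at least $q/2$. Its intersection with a centered disc of radius $C\sqrt\ell$ has measure at least $q/4$, and so has width at least $q/2$ in every direction. By Blaschke's theorem, a planar convex set of minimal width $w$ contains a disc of radius $w/3$. Thus $V\le\ell$ on a disc of radius $r=q/6$ with center $|x_0|\lesssim\sqrt\ell$. The tangent inequality at $x$, applied to points of this disc, yields
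$$r|\nabla V(x)|\le\ell+\nabla V(x)^\top(x-x_0).$$
Multiplying by $f=|\nabla\phi|$ and integrating by parts gives
$$r\,\mathbb E(f|\nabla V|)\le\mathbb E\big\{(\ell+2)f+\nabla f^\top(x-x_0)-f\,x^\top(x-x_0)\big\}\lesssim\ell\|\phi\|_*.$$
This proves (A2).

*Step 2: reduction to rank two.* We use a discrete version of stochastic localization [20], constrained to preserve given integrals as in [21]. Here $O(\cdot)$ may depend on $h$ and the dimension.

Fix $\delta>0$ and start from $\nu=\mathcal N(m,\Gamma)=\gamma$. While $\Gamma$ has at least three eigenvalues not smaller than $\delta$, choose a unit vector $\xi$ in the span of their eigenvectors that is orthogonal to $\int\nabla h\,d\nu$ and $\int\nabla\partial_vh\,d\nu$. Replace $\nu$ by
$$\mathcal N\big(m+\sqrt\delta\,\zeta\xi,\ \Gamma-\delta\xi\xi^\top\big),$$
where $\zeta$ is a fresh standard normal variable. The new measure averages to the old one, so $q,N,K,I$ are martingales. There are $O(1/\delta)$ steps.

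By the choice of $\xi$, each increment of $q$ and of $N$ is $O\{\delta(1+\zeta^2)\}$. Their final variances are therefore $O(\delta)$. At the end, set all eigenvalues below $\delta$ to zero. The four integrands are Lipschitz, so the integrals change by $O(\sqrt\delta)$.

We obtain random measures $\nu_\delta$ of rank at most two. As $\delta\to0$, we have $(q,N)(\nu_\delta)\to(q,N)(\gamma)$ in probability and $\mathbb E(K,I)(\nu_\delta)\to(K,I)(\gamma)$. By bounded convergence, $\mathbb EW(\nu_\delta)\to W(\gamma)$. Apply Step 1 on the event $q(\nu_\delta)\ge q(\gamma)/2$, and use the boundedness of $I$ on its complement. Jensen's inequality then gives (A1) for $\gamma$, with an absolute constant. $\square$

### Appendix A.2. Proof of Theorem 1

**Proof.** Put $Z=\Sigma_{\mathcal{AA}}^{-1/2}X_{\mathcal A}$, $m=\mathbb E(g_yZ)$ and $G=\mathbb E(g_yZZ^\top)$. The residual of $X$ after regression on $X_{\mathcal A}$ is independent of $(X_{\mathcal A},Y)$, and $\mathbb Eg_y=0$. This gives the stated supports and
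$$a^\top\mu_y=\tilde a^\top m,\qquad a^\top M_ya=\tilde a^\top G\tilde a,\qquad\tilde a=\Sigma_{\mathcal{AA}}^{-1/2}a_{\mathcal A}.\tag{A3}$$
Moreover, $|m|^2\le q$ and $\|G\|\le1$. By the first assertion of Lemma 1,
$$0\preceq mm^\top/q-G=q\{I-\operatorname{Cov}(Z\mid Y\le y)\}\preceq I.$$
Thus $Q_y$ is a sum of two positive semidefinite forms, and
$$|G\tilde a|\le2\sqrt{Q_y(a)}.\tag{A4}$$

Now apply Lemma 1 to $F(y\mid\cdot)$ in the coordinates $\Sigma^{-1/2}X$, with $v=\Sigma^{-1/2}e_j/\sqrt{\Omega_{jj}}$. The component orthogonal to $v$ generates the same $\sigma$-field as $X_{-j}$, and $\Omega_{jj}\ge1$. Hence the integrand in (1) is at most $C\log(e/q)\sqrt{\upsilon_j(y)/q}$. It is also at most $2q$.

Use the first bound where $q\ge t$ and the second elsewhere. Since $q(Y)$ is stochastically at least uniform and $\int_0^1\log(e/q)q^{-1/2}dq<\infty$, we obtain (3). $\square$

### Appendix A.3. Rotation and Concentration

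Keep the notation of Appendix A.2, and let $k=|\mathcal A|$. Let $\mathbf Z$ have rows $Z_i^\top$, and put $D=\mathbf Z^\top\mathbf Z/n-I$. Write $g_i=I(Y_i\le y)-q$. Call an event *likely* if its probability is at least $1-p^{-3}$.

Realize $\mathbf X=O\mathbf X^\circ$, where $\mathbf X^\circ$ is a copy of $\mathbf X$ and $O$ is an independent Haar matrix in $SO(n)$ with rows $\theta_i$. Generate $Y_i$ from $Z_i$ and an independent uniform variable $U_i$. Let $\Pi$ denote conditional expectation given $\mathbf X^\circ$. We use the inequality of Barthe et al. (2011) [22]: for nonnegative functions $f_i$,
$$\mathbb E\prod_{i=1}^nf_i(\theta_i)\le\prod_{i=1}^n\{\mathbb Ef_i(\theta_i)^2\}^{1/2}.\tag{A5}$$

**Lemma A1.** *Let $(Y_i,V_i)$ be i.i.d., with $V_i$ of bounded sub-exponential norm, and let $\log n\le t\le n$. With probability at least $1-e^{-t}$,*
$$\sup_{y\le\infty}\Big|n^{-1}\sum_iV_iI(Y_i\le y)-\mathbb E\{V_1I(Y_1\le y)\}\Big|\lesssim\sqrt{t/n}.$$
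*The same holds conditionally on $\mathbf X^\circ$, with $\Pi$ in place of $\mathbb E$, if $V_i$ is a common function of $(\theta_i,\mathbf X^\circ)$ with bounded conditional sub-exponential norm.*

**Proof.** For a fixed half-line, this is Bernstein's inequality. In the conditional case, (A5) and Jensen's inequality give $\Pi\exp(\lambda\sum_i\psi_i)\le\{\Pi\exp(2\lambda\psi_1)\}^{n/2}$ for the centered summands $\psi_i$, so the same proof applies.

For uniformity, treat the positive and negative parts of $V$ separately. For $V\ge0$, the measure $\mathbb E(V;Y\in\cdot)$ has bounded mass. Hence $O(n)$ open or closed half-lines bracket all half-lines to within $1/n$, and a union bound finishes the proof. $\square$

We record three consequences.

First, take $t\asymp s\log p$, together with nets and a union bound. It is likely that, for all $|B|\le3s$ and $y\le\infty$, with $Z_B=\Sigma_{BB}^{-1/2}X_B$,
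$$\text{the sample means of }I(Y\le y)Z_B\text{ and }I(Y\le y)Z_BZ_B^\top\text{ have error }O(\eta)\tag{A6}$$
in Euclidean and operator norm. In particular, $\|D\|\lesssim\eta$. The bound $\sup_y|\hat q-q|\lesssim\varepsilon$ is also likely.

Second, put $\tilde m=\Pi(g_1Z_1)$ and $\tilde G=\Pi(g_1Z_1Z_1^\top)$. For fixed $w$, the variable $\theta_i^\top w$ has sub-Gaussian norm $O(\|w\|_n)$. So both versions of Lemma A1 apply to the same sample means. By the triangle inequality it is likely that, uniformly in $y$,
$$|\Pi g_1|\lesssim\varepsilon,\qquad|\tilde m-m|+\|\tilde G-G\|\lesssim\eta,\qquad|v^\top(\tilde m-m)|+|v^\top(\tilde G-G)v|\lesssim\varepsilon,\tag{A7}$$
where $v$ is any one fixed vector of bounded norm.

Third, for any fixed linear map $\mathcal L$ from matrices to vectors, it is likely that
$$|\mathcal L(D)|\lesssim\|\mathcal L\|_{HS}\,\varepsilon.\tag{A8}$$
Indeed, by Bernstein's inequality, $\operatorname{tr}(AD)$ has $L^{\log p}$ norm $O(\|A\|_{HS}\varepsilon)$. Minkowski's inequality over the coordinates of $\mathcal L$, followed by Markov's inequality, gives (A8).

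### Appendix A.4. Proof of Theorems 2 and 3

**Proof.** Put $\vartheta=\eta^2$ for Algorithm 1 and $\vartheta=\eta^3$ for Algorithm 2. Halving the sample changes only constants, so $n$ denotes the size of the part in use. We intersect $O(p)$ likely events, at a total cost of at most $1/p$.

*Step 1: bias bound.* We claim that for every $y$, and every $\delta$ supported on $\mathcal A\setminus S$ with $|\delta|\lesssim\eta$,
$$\frac{(\delta^\top\mu_y)^2}{q+\eta}+|\delta^\top M_y\delta|\lesssim\vartheta.\tag{A9}$$
For Algorithm 1 this follows from (A3), $|m|^2\le q$ and $\|G\|\le1$.

For Algorithm 2, work on the first half of the sample. Let $u=\mathbf Xw$, where $w$ is $2s$-sparse and $\|u\|_n\le1$, and put $a=(\langle u,\mathbf x_l\rangle)_{l\in\mathcal A}$. By (A6), $w^\top\Sigma w\lesssim1$ and $|\Sigma_{\mathcal{AA}}^{-1/2}\{a-(\Sigma w)_{\mathcal A}\}|\lesssim\eta$. Using (A6) again with (A3), we get
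$$\langle\hat g_y,u\rangle=a^\top\mu_y+O(\eta),\qquad\langle\hat g_y,u^2\rangle=a^\top M_ya+O(\eta).$$
Every $u\in\mathcal U(\mathcal A)$ has $a=0$. Therefore $J(S)\le J(\mathcal A)\lesssim\eta$.

Conversely, let $a$ be a unit vector supported on $\mathcal A\setminus S$. Put $B=\mathcal A\cup S$ and $u=\mathbf X_B(\mathbf X_B^\top\mathbf X_B/n)^{-1}a$. Then $\|u\|_n^2\le2\kappa$, so $u/\sqrt{2\kappa}\in\mathcal U(S)$. It follows that $|a^\top\mu_y|+|a^\top M_ya|\lesssim\eta$, which gives (A9). From now on we condition on $S$.

*Step 2: feasibility.* The vector $w=\mathbf X\Omega e_j/\sqrt{\Omega_{jj}}$ is standard Gaussian and independent of $\mathbf X_{-j}$. Also, $\mathbf x_j-w/\sqrt{\Omega_{jj}}$ is a function of $\mathbf X_{-j}$ whose entries have variance at most one. Let $w'$ be the projection of $w$ orthogonal to the columns in $S\setminus\{j\}$. Conditioning on $\mathbf X_{-j}$ shows that it is likely that
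$$\max_{l\ne j}|\langle w',\mathbf x_l\rangle|\lesssim\varepsilon,\qquad\langle w',\mathbf x_j\rangle\ge\frac1{2\sqrt\kappa},\qquad\|w'\|_n\le2.$$
For large $C_1$, a multiple of $w'$ is therefore feasible in (4), and $\|u_j\|_n\lesssim1$.

*Step 3: rotation.* Write $u=u_j=\mathbf Zb+\xi$ with $\mathbf Z^\top\xi=0$, and put $a=(\langle u,\mathbf x_l\rangle)_{l\in\mathcal A}$. By (4),
$$a=e_jI(j\in\mathcal A)+\delta,\qquad(I+D)b=\tilde a,$$
where $\delta$ is as in Step 1.

The minimizer in (4) is unique, so $u(O\mathbf X^\circ)=Ou(\mathbf X^\circ)$. Thus $a$, $b$, $D$ and $\|\xi\|_n$ are functions of $\mathbf X^\circ$. By the conditional version of Lemma A1, it is likely that $\langle\hat g_y,u\rangle$ and $\langle\hat g_y,u^2\rangle$ are within $O(\varepsilon)$ of $\Pi\{g_1(u)_1\}$ and $\Pi\{g_1(u)_1^2\}$, uniformly in $y$. Here $(u)_1$ is the first entry of $u$.

To compute these means, multiply $O$ on the right by a Haar rotation that fixes the active columns of $\mathbf X^\circ$. This leaves $\mathbf Z$ and the responses unchanged, and makes $\xi$ uniform on a sphere orthogonal to the columns of $\mathbf Z$. Let $P$ be the projection onto those columns. Then $\xi_1$ has conditional mean zero and conditional variance $|\xi|^2(1-P_{11})/(n-k)$.

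Given $\mathbf X^\circ$, the variable $P_{11}$ has a beta law with mean $k/n$ and variance at most $2k/n^2$. By (A7), $|\Pi\{g_1(1-P_{11})\}|\lesssim\varepsilon$. We conclude that
$$\langle\hat g_y,u\rangle=b^\top\tilde m+O(\varepsilon),\qquad\langle\hat g_y,u^2\rangle=b^\top\tilde Gb+O(\varepsilon).\tag{A10}$$

*Step 4: inactive predictors.* If $j\notin\mathcal A$, then $|b|\lesssim\eta$ and $|b-\tilde a|\lesssim\eta^2$. By (A7) and (A10), uniformly in $y$,
$$\langle\hat g_y,u\rangle=\delta^\top\mu_y+O(\varepsilon+\eta^2),\qquad\langle\hat g_y,u^2\rangle=\delta^\top M_y\delta+O(\varepsilon+\eta^3).$$
Since $\varepsilon\le\eta$, we have $\hat q+\eta\asymp q+\eta$ and $(\varepsilon+\eta^2)^2/\eta\lesssim\varepsilon+\eta^3$. Hence (A9) gives $T_j\lesssim\varepsilon+\vartheta$. For large $C_2$, no inactive predictor is selected.

*Step 5: active predictors.* Suppose $\Delta_j\ge C_3\sqrt{\varepsilon+\vartheta}$. By Theorem 1 with $t=\eta$, there is a deterministic $y$ with $q\ge\eta$ and $\upsilon:=\upsilon_j(y)\ge c\Delta_j^2$. Fix this $y$, and put $v=\Sigma_{\mathcal{AA}}^{-1/2}e_j$ and $d=b-v$. Then $|v|\lesssim1$ and $|d|\lesssim\eta$, and (A4) gives $|Gv|\le2\sqrt\upsilon$.

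The key estimate is
$$|d^\top(\tilde G-G)v|\lesssim\varepsilon+\vartheta+\eta^2\sqrt\upsilon.\tag{A11}$$
For Algorithm 1 it is immediate from (A7).

For Algorithm 2, let $\bar h(z)=\mathbb E(g_y\mid Z=z)$ and $f(z)=\bar h(z)(v^\top z)z$, so that $\tilde Gv=\Pi f(Z_1)$. Let $f=\sum_rf_r$ be the decomposition by Hermite degree. For independent uniform unit vectors $\theta,\theta'\in\mathbb R^n$, Mehler's formula gives
$$\mathbb E\Big|\Pi\sum_{r\ge3}f_r(Z_1)\Big|^2=\sum_{r\ge3}\mathbb E(\theta^\top\theta')^r\,\mathbb E|f_r(Z)|^2\le\frac3{n^2}\mathbb E|f(Z)|^2\lesssim\frac s{n^2}.$$
By Markov's inequality, this part has norm at most $\eta^2$, except with probability $C/(s\log^2p)$. A union bound over $j\in\mathcal A$ costs $C/\log^2p$.

The degree-zero part is $Gv$, and $\Pi f_1(Z_1)=0$. For degree two, use $\Pi(Z_1Z_1^\top)=I+D$, $\mathbb E\bar h=0$ and Gaussian integration by parts:
$$\Pi f_2(Z_1)=DGv+GDv+\tfrac12\operatorname{tr}(GD)v+\tfrac12H_4(v,\cdot,D).$$
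Here $G=\mathbb E\nabla^2\bar h$ and $H_4=\mathbb E\nabla^4\bar h$ in the weak sense. Bessel's inequality gives $\|G\|_{HS}^2\le2$ and $\|H_4\|_{HS}^2\le24$. By (A8), the last three terms are $O(\varepsilon)$. The first is $O(\eta\sqrt\upsilon)$. Multiplying by $|d|\lesssim\eta$ proves (A11).

Expanding $b=v+d$ and using (A7) and (A11), we obtain
$$b^\top\tilde m=b^\top m+O(\varepsilon+\eta^2),\qquad b^\top\tilde Gb=b^\top Gb+O(\varepsilon+\vartheta+\eta^2\sqrt\upsilon).$$
Next, $b=\tilde a-Dv-Dd$. By (A8), $|m^\top Dv|+|GDv|\lesssim\varepsilon$. Also $|Dd|\lesssim\eta^2$ and $|G\tilde a|\lesssim\sqrt\upsilon+\eta$. So $b$ may be replaced by $\tilde a$ on the right-hand sides, with errors of the same order.

Since $\hat q+\eta\lesssim q$, (A10) now yields
$$T_j\ge cQ_y(a)-C(\varepsilon+\vartheta+\eta^2\sqrt\upsilon).$$
Positive semidefiniteness gives $Q_y(a)\ge\upsilon/2-Q_y(\delta)$, and $Q_y(\delta)\lesssim\vartheta$ by (A9). As $\eta^4\le\vartheta$, it follows that $T_j\ge c\Delta_j^2-C(\varepsilon+\vartheta)$. This exceeds the threshold when $C_3$ is large. $\square$

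### Appendix A.5. Proof of Theorem 4

We first construct a convex function that imitates noise. It is a Brown–Resnick process [23], and it plays the role of the random polytopes in [24,25].

**Lemma A2.** *There is a random finite convex function $f$ on $\mathbb R^d$ with the following property. Let $x_1,\dots,x_N$ be independent standard Gaussian points. Then the variables $f(x_i)-|x_i|^2/(2\sqrt d)$ can be coupled with i.i.d. standard Gumbel variables, independent of the points, with failure probability at most $2N^2e^{-\sqrt d/6}$.*

**Proof.** Put $\tau=d^{-1/2}$. Let $(w,b)$ range over a Poisson process with intensity $\mathcal N(0,\tau I_d)\otimes e^{-b}db$, and put $f(x)=\sup(w^\top x+b)$. Each $f(x)-\tau|x|^2/2$ is standard Gumbel. In particular, $f$ is almost surely finite at rational points, and hence everywhere by convexity.

Given the points, put $V_i=w^\top x_i+b-\tau|x_i|^2/2$. Let $\mathcal C_i$ be the region where $V_i$ is the largest of these values. The intensity of $\mathcal C_i\cap\{V_i>z\}$ is $\pi_ie^{-z}$, where $\pi_i$ is the probability of $\mathcal C_i$ under $w\sim\mathcal N(\tau x_i,\tau I)$. A Gaussian tail bound gives
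$$1-\pi_i\le\sum_{l\ne i}e^{-\tau|x_i-x_l|^2/8},$$
and each summand has expectation $(1+\tau/2)^{-d/2}\le e^{-\sqrt d/6}$.

The maxima of $V_i$ over $\mathcal C_i$ are independent across $i$. Each is exceeded by the maximum of $V_i$ outside $\mathcal C_i$ with probability $1-\pi_i$. Replacing the outside maxima by independent copies gives the coupling. $\square$

**Proof of Theorem 4.**

*Step 1: the models.* Let $d=\lfloor s/2\rfloor$ and $t\in\{1,d\}$. Set aside coordinate $1$, a set $B$ of $d$ coordinates, and $t$ further blocks of size $m=\lfloor p/(2t)\rfloor$. Let $f_+,f_-$ be independent copies of $f$. For $0<a\le1/10$, put
$$Y=\max\{f_+(X_B)+aU,\ f_-(X_B)-aU\}.$$
For $0\le\rho\le1/10$ and an independent standard normal $\zeta$, consider two models. The use of a hidden sparse direction follows [15].

- In $P_*$, $\Sigma=I$ and $U=\rho X_1+\sqrt{1-\rho^2}\,\zeta$.
- In $P_\theta$, $X_{-1}$ is standard Gaussian, $U=\theta^\top X$ and $X_1=\rho U+\sqrt{1-\rho^2}\,\zeta$. The vector $\theta$ has one entry $t^{-1/2}$ in each block, chosen uniformly, and is zero elsewhere.

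For fixed $f_\pm$ and $\theta$, both models belong to $\mathcal P$, by Remark 1. Predictor $1$ is inactive under $P_\theta$.

Define *ideal* sample laws $\mathbb Q_*$ and $\mathbb Q_\theta$ by replacing $f_\pm(X_B)$ in each observation with $|X_B|^2/(2\sqrt d)+G_\pm$, using fresh Gumbel variables. By (6), $e^{-\sqrt d/6}\le n^{-5}$. After averaging over $f_\pm$, the true sample laws are therefore within $o(1)$ of the ideal ones.

*Step 2: importance.* We claim that, for $0<\rho\le1$ and $a\rho\ge1/n$,
$$\Delta_1\ge ca\rho\quad\text{under }P_*,\text{ with probability }1-o(1)\text{ over }f_\pm.\tag{A12}$$
Let $\sigma=\operatorname{sgn}\{f_+(X_B)-f_-(X_B)\}$, and let $Y'$ be an independent copy of $Y$ given $f_\pm$. Since $\operatorname{sgn}(X_1)$ is centered and independent of $X_{-1}$,
$$\Delta_1\ge\Psi:=\mathbb E\{\operatorname{sgn}(X_1)\,\sigma\,I(Y'<Y)\mid f_\pm\}.$$
The first two moments of $\Psi$ involve $f_\pm$ at no more than four Gaussian points. By Lemma A2, $\mathbb E(\Psi-\Psi_0)^2\lesssim n^{-5}$, where $\Psi_0$ is the ideal value.

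Let $F_0$ be the ideal distribution function of $Y$, and let $Y(u)$ be the ideal response at $U=u$. By symmetry,
$$\Psi_0=\mathbb E\big[I(U>0)\,\mathbb E(\operatorname{sgn}X_1\mid U)\,\{F_0(Y(U))-F_0(Y(-U))\}\ \big|\ G_+>G_-\big].$$
Here $Y(U)-Y(-U)=\min(2aU,G_+-G_-)$, so the integrand is nonnegative.

With probability bounded below, we have $1\le U\le2$, $G_+-G_-\ge1$ and $|Y(\pm U)-\sqrt d/2|\le C$. On this event $\mathbb E(\operatorname{sgn}X_1\mid U)\ge c\rho$. The density of $F_0$ is bounded below on this range, because $Y-\sqrt d/2$ is distributed as a Gumbel variable plus an independent variable of bounded second moment. Thus $\Psi_0\ge ca\rho$, and Chebyshev's inequality gives (A12).

*Step 3: one ideal observation.* Given $U$, the variable $\mathcal E=2\exp\{|X_B|^2/(2\sqrt d)-Y\}$ is exponential with rate $\cosh(aU)$, independently of $X$. Let $p_U$ be this density, and let $\bar p_x$ be the density of $\mathcal E$ given $X_1=x$.

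The pair $\mathcal O=(X_1,\mathcal E)$ has the same law in both ideal models. The likelihood ratio of one observation under $\mathbb Q_\theta$ to $\mathbb Q_*$ is $\Lambda(\theta^\top X,\mathcal O)$, where
$$\Lambda(u,\mathcal O)=R(u,X_1)\,p_u(\mathcal E)/\bar p_{X_1}(\mathcal E).$$
Here $R$ is the density of a standard normal pair with correlation $\rho$ relative to an independent pair.

Let $h_r$ be the orthonormal Hermite polynomials, and put $\alpha_r=\mathbb E[\mathbb E\{h_r(U)\mid\mathcal O\}^2]$. Then $\alpha_0=1$ and
$$\mathbb E_*\{\Lambda(\theta^\top X,\mathcal O)\Lambda(\theta'^\top X,\mathcal O)\}=\Phi(\theta^\top\theta'),\qquad\Phi(z)=\sum_{r\ge0}\alpha_rz^r.$$
We claim that
$$\Phi(1)-1\lesssim\rho^2+a^4,\qquad\alpha_1\lesssim\rho^2.\tag{A13}$$

For the first bound, differentiation in the rate gives
$$|p_u(z)-e^{-z}|\le\{\cosh(au)-1\}(1+z)e^{-z}\lesssim a^2e^{2|u|}(1+z)e^{-z}.$$
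Also,
$$\bar p_x(z)\ge\Pr(|U|\le1\mid X_1=x)\,e^{-3z/2}\ge\tfrac23e^{-\rho^2x^2-3z/2}.$$
Hence $\chi^2(p_u\|\bar p_x)\lesssim a^4e^{\rho^2x^2}(e^{4|u|}+e^{4|x|})$. For independent standard normal $u$ and $x$,
$$\Phi(1)=\mathbb E\big[R(u,x)^2\{1+\chi^2(p_u\|\bar p_x)\}\big].$$
Since $\mathbb ER^2=(1-\rho^2)^{-1}$ and $\mathbb ER^4\le C$, the Cauchy–Schwarz inequality gives the first bound in (A13).

For the second, $\mathcal E$ depends on $U$ only through $|U|$. Therefore $\alpha_1$ is at most the second moment of
$$\mathbb E(U\mid X_1,|U|)=|U|\tanh\{\rho X_1|U|/(1-\rho^2)\},$$
which is $O(\rho^2)$.

*Step 4: the mixture.* Let $\bar{\mathbb Q}=\mathbb E_\theta\mathbb Q_\theta$. For independent $\theta,\theta'$ we have $\theta^\top\theta'=K/t$, where $K\sim\operatorname{Bin}(t,1/m)$. If $\rho^2+a^4\le ct\log p/n$, then (A13) gives
$$1+\chi^2(\bar{\mathbb Q}\|\mathbb Q_*)=\mathbb E\Phi(K/t)^n\le\mathbb Ep^{K/10}\le\exp(tp^{1/10}/m)=1+o(1),\tag{A14}$$
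because $t\le p^{1/3}$. So the averaged sample laws under $P_*$ and $P_\theta$ are within total variation $o(1)$. We use this in two ways.

First take $t=1$, $\rho=0$ and $a^4=c\log p/n$. Under $P_*$ we have $\mathcal A\subseteq B$, so $\hat{\mathcal A}\not\subseteq B$ has probability at most $1/4$. Under $P_\theta$, the coordinate $j$ with $U=X_j$ is therefore selected with average probability at most $1/4+o(1)$. Its importance is at least $ca$ with probability $1-o(1)$, by the case $\rho=1$ of (A12). This gives the term $(\log p/n)^{1/4}$.

Next take $t=d$ and $\rho^2=a^4=cs\log p/n$. Under each $P_\theta$, predictor $1$ is selected with probability at most $1/4$. Under $P_*$ its average selection probability is therefore at most $1/4+o(1)$. By (A12), $\Delta_1\ge c(s\log p/n)^{3/4}$ with probability $1-o(1)$.

In each case some fixed model has the stated importance and selection probability at most $1/3$. Choosing the case with the larger importance proves the theorem. $\square$

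### Appendix A.6. Proof of Proposition 1

**Proof.** In Appendix A.5 take $t=d$, $a=1/10$ and $\rho^2=cs\log p/n$. Put $\mathbb Q_0=\bar{\mathbb Q}$ and $\mathbb Q_1=\mathbb Q_*$. Parts 1 and 2 follow from Step 1 and (A12).

Project the likelihood ratio onto the functions that are polynomials of degree at most $r$ in the block coordinates, with coefficients depending arbitrarily on the other data. The squared norm of this projection is $\mathbb E[\Phi^n]_{\le r}(K/t)$, where the brackets denote truncation of the power series.

Let $K_0=ct^2\log p/n$. By (A13), $\Phi(z)\le1+C\rho^2z+Cz^2$ on $[0,1]$. Thus $\Phi(x/t)^n\le p^{x/20}$ for $0\le x\le\min(K_0,t)$. For $K>K_0$, nonnegativity of the coefficients gives
$$[\Phi^n]_{\le r}(K/t)\le(K/K_0)^r\,\Phi(K_0/t)^n\le e^{rK/K_0}p^{K/20}.$$
In both cases the truncated series is at most $p^{K/10}$, provided $r\le K_0\log p/20$. As in (A14), the squared norm is $1+o(1)$. Its constant component contributes $1$, so the Cauchy–Schwarz inequality gives part 3. $\square$
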